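# Two values versus three: the iteration complexity of a right-hand side allocation method for mixed integer programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Tian, Liu and Yu decompose a mixed integer program with $N$ agents and one scalar coupling constraint by right-hand side allocation. Their iterative method alternates between local integer choices and a convex reallocation, and they prove finite convergence. This paper studies its worst-case number of iterations when the continuous variables enter convexly and are additively separated from the integer variables. If each integer variable has at most two values and ties are resolved by a stated convention, the method stops within $2N$ iterations, and $N-1$ can be needed. With three values and $N\ge100$, it can need more than $3^{\lfloor N/6\rfloor-1}$ iterations. This happens on convex quadratic instances with coefficients of $O(N\log N)$ bits, on which no tie occurs. With $J\ge3$ values, the worst case is $J^{\Theta(N)}$. For quadratic instances with three values, deciding whether the method reaches a global optimum from a given start is PSPACE-complete.

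**Keywords** mixed integer programming, decomposition methods, iteration complexity, lower bounds, PSPACE-completeness

## 1 Introduction

Many large mixed integer programming (MIP) problems consist of small blocks that compete for one resource. Right-hand side allocation gives each block a share of the resource and then optimizes the shares [1]. Each iteration involves only small integer problems, so the efficiency of the approach depends on the number of iterations.

Ref. [2] developed a distributed method of this kind for convex problems, and Ref. [3] treated mixed integer linear problems. Tian, Liu and Yu [4] extended the approach to nonlinear MIP. When continuous and integer variables are separated, they showed that each local value function consists of finitely many convex pieces. Their Algorithm 1 alternately selects the best pieces and reallocates the resource, and their Theorem 3 gives finite convergence. For $N$ agents with at most $J$ integer values each, the underlying counting argument yields the bound $J^N$, which is also the cost of enumeration. To our knowledge, neither a better upper bound nor a superpolynomial lower bound was known.

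Lower bounds are available for other alternating methods. Refs. [5,6] constructed slow runs of the $k$-means method from gadgets that restart smaller gadgets, and Ref. [7] proved that computing its output is PSPACE-complete. Symmetric threshold networks can have exponential transients [8] and can simulate polynomial space [9]. We borrow the idea of recursive restarting from this literature. Those constructions, however, use geometry or a weight matrix to control which gadgets interact. In our instances all agents observe the same scalar, and their continuous costs are identical.

A related model comes from mechanics. A two-valued agent behaves like a hysteretic switch in the sense of Preisach [10], and the coupling constraint places such switches in series. Refs. [11,12] found that slowly driven chains of symmetric bistable springs, without simultaneous flips, have only short avalanches of alternating direction. Our upper bound uses the same alternation, but allows arbitrary starts, simultaneous switches and general convex costs.

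This paper shows that the behavior of the method changes between two and three values per agent. For $J=2$, under a tie convention, the bound $2^N$ improves to $2N$ (Theorem 1). For $J\ge3$, the bound $J^N$ can be improved by at most a constant factor in the exponent, even for convex quadratic instances. On these instances almost none of the optimality gap is closed for exponentially many iterations (Theorem 2). For $J=3$, predicting whether the method reaches the optimum is PSPACE-complete (Theorem 3). The last result uses the subset-sum games of Refs. [13,14]. Both lower bounds use exponentially large coefficients written in binary. They concern this method, and not the task of finding some local optimum.

## 2 Preliminaries

### 2.1 Problem formulation

Consider the problem

$$\min\ \sum_{i=1}^N f_i(x_i,y_i)\quad\text{s.t.}\quad \sum_{i=1}^N g_i(x_i,y_i)\le0,\qquad (x_i,y_i)\in X_i\times Y_i, \tag{1}$$

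where $X_i$ is nonempty, compact and convex, and $Y_i$ is a nonempty set of at most $J$ integer vectors. We call $y=(y_1,\dots,y_N)$ a *configuration*. The following assumption, which corresponds to Assumptions 2 and 3 of [4], holds throughout.

**Assumption 1** (Convexity and separation). We have $f_i=f_{ic}(x_i)+\gamma_i(y_i)$ and $g_i=g_{ic}(x_i)+\delta_i(y_i)$, where $f_{ic}$ and $g_{ic}$ are real-valued, convex and continuous.

An instance is *quadratic* if each $X_i$ is an interval, each $f_i$ is $x_i^2$ plus an affine function of $(x_i,y_i)$, and each $g_i$ is $x_i$ plus an affine function of $y_i$. Its data are rational, and the sets $Y_i$ are listed explicitly.

### 2.2 Decomposition and the iterative method

For a penalty $M>0$, define

$$\hat p_i(z_i,y_i)=\min\{f_i(x_i,y_i)+Mv_i:\ g_i(x_i,y_i)-v_i\le z_i,\ x_i\in X_i,\ v_i\ge0\}.$$

By Assumption 1,

$$\hat p_i(z_i,y_i)=\varphi_i(z_i-\delta_i(y_i))+\gamma_i(y_i). \tag{2}$$

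Here $\varphi_i:\mathbb R\to\mathbb R$ is convex and bounded below, and $\varphi_i(\xi)\to+\infty$ as $\xi\to-\infty$. Let $p(z)=\sum_i\min_{y_i}\hat p_i(z_i,y_i)$ and

$$V(y)=\min\Big\{\sum_i\hat p_i(z_i,y_i):\ \sum_i z_i=0\Big\}. \tag{3}$$

The minimizers in (3) form a nonempty compact set. The decomposed problem has optimal value $p^*=\min_yV(y)$. The method of [4] is as follows, with its stopping test made explicit.

**Algorithm 1.** Given $z(0)$ with $\sum_i z_i(0)=0$, repeat for $k=0,1,\dots$:

1. Each agent chooses $y_i(k)\in\operatorname{argmin}_{y_i\in Y_i}\hat p_i(z_i(k),y_i)$.
2. Let $z(k+1)$ be a minimizer in (3) for $y=y(k)$.
3. If $p(z(k+1))=p(z(k))$, set $T=k$ and return $(z(T),y(T))$.

We call $T$ the number of iterations. The iterates satisfy

$$p(z(k))\ge V(y(k))\ge p(z(k+1)). \tag{4}$$

Our *tie convention* is that Step 2 takes the lexicographically least minimizer, and that in Step 1 an agent keeps its previous value if that value is still optimal. Ref. [4] instead asks a tied agent to change its value; see Remark 1. Our lower bounds involve no ties and hold under every convention.

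By (2), the vector $(\delta_i(y_i(k)))_i$ determines $z(k+1)$. Since $p(z(0))>\dots>p(z(T))$, these vectors are distinct for $k=0,\dots,T-1$. In particular, $T\le J^N$.

### 2.3 Monotonicity of the optimal allocation

We need the following standard exchange argument.

**Lemma 1.** Let $\xi^*(s)$ be the lexicographically least minimizer of $\Phi(\xi)=\sum_i\varphi_i(\xi_i)$ subject to $\sum_i\xi_i=s$. Every coordinate of $\xi^*(s)$ is nondecreasing in $s$.

*Proof.* Let $s<s'$, $\xi=\xi^*(s)$ and $\xi'=\xi^*(s')$. Suppose that $\xi_i>\xi_i'$. Then $\xi_j<\xi'_j$ for some $j$. For small $\varepsilon>0$ and $\omega=\varepsilon(e_i-e_j)$, convexity gives
$$\Phi(\xi-\omega)+\Phi(\xi'+\omega)\le\Phi(\xi)+\Phi(\xi').$$
Thus $\xi-\omega$ and $\xi'+\omega$ are also minimizers for $s$ and $s'$, respectively. One of $\pm\omega$ is lexicographically negative, which is a contradiction. ∎

### 2.4 Quadratic instances with prescribed switching rules

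**Definition 1.** A *step agent* has a sign $\sigma\in\{+1,-1\}$ and a list of *steps* $(\beta_1,w_1),\dots,(\beta_d,w_d)$. The *levels* $\beta_j$ are integers and the *weights* $w_j$ are positive integers. Put
$$u^0=0,\qquad u^j=w_1+\dots+w_j,\qquad \theta^j=Nu^{j-1}+\beta_j.$$
We require $\theta^1<\dots<\theta^d$. In *position* $j\in\{0,\dots,d\}$ the agent has *load* $\sigma u^j$, and step $j+1$, if it exists, is *pending*. An agent without steps is *idle*.

A *system* consists of $N$ step agents, at least one of them idle, and a number $b\in\mathbb Z+\frac12$. The *signal* of a vector $y$ of positions is $r(y)=b-\sum_i\sigma_iu_i^{y_i}$. Writing $r(k)=r(y(k))$, all agents update simultaneously by

$$y_i(k+1)=\#\{j:\ \theta_i^j<Nu_i^{y_i(k)}+\sigma_ir(k)\}. \tag{5}$$

Thus a positive agent reads $r$, and its steps lower $r$. A negative agent reads $-r$, and its steps raise $r$.

To realize a system as an instance of (1), define for each agent

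$$\delta(j)=\sigma Nu^j-b,\qquad \kappa(0)=0,\qquad \kappa(j)-\kappa(j-1)=2Nw_j\beta_j-N^2w_j^2. \tag{6}$$

Fix initial positions $y^0$. For each non-idle agent, choose $z_i(0)$ so that $\sigma_i(z_i(0)+b)$ is at distance $\frac12$ from a threshold and exceeds exactly $y_i^0$ thresholds. Give one idle agent the balance needed for $\sum_i z_i(0)=0$, and give the other idle agents $0$. Let $C$ be an integer larger than all the numbers $|z_i(0)-\delta_i(j)|$ and $|r(y)|+Nu_i^j$. Set

$$g_i=x_i+\delta_i(y_i),\qquad f_i=x_i^2+\kappa_i(y_i)-2Cg_i,\qquad X_i=[-C,C],\qquad M=4C+1. \tag{7}$$

Encoding positions by unit vectors makes $\delta_i$ and $\kappa_i$ linear, so this instance is quadratic.

**Proposition 1.** On instance (7), Algorithm 1 started at $z(0)$ has unique minimizers in both steps. Its configurations start at $y^0$ and follow (5), and $y(T)$ is a fixed point of (5). Moreover,

$$V(y)=Nr(y)^2+\sum_i\kappa_i(y_i), \tag{8}$$

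and $p^*$ is the optimal value of (1).

*Proof.* On $X_i$, the function $f_i$ decreases in $x_i$ with slope at least $-4C>-M$. Hence, whenever $|z_i-\delta_i(j)|\le C$,

$$\hat p_i(z_i,j)=(z_i-\delta_i(j))^2+\kappa_i(j)-2Cz_i. \tag{9}$$

The point $z_i=\delta_i(y_i)+r(y)$ has coordinate sum zero. Near it, the objective in (3) is a strictly convex quadratic, and its partial derivatives at this point are equal. Since the objective is convex everywhere, this point is its unique minimizer, which gives (8). The point $x_i=r(y)$ is feasible for (1) and has value $V(y)$. As (3) is a relaxation of (1) for fixed $y$, the optimal value of (1) is $p^*$.

By the choice of $C$, formula (9) applies to every $j$ at every iterate. With $\zeta=\sigma(z_i+b)$, Eqs. (6) and (9) give
$$\hat p_i(z_i,j)-\hat p_i(z_i,j-1)=2Nw_j(\theta^j-\zeta).$$
If $\zeta\notin\mathbb Z$, the unique best position is therefore $\#\{j:\theta^j<\zeta\}$. This gives $y(0)=y^0$. At $z(k+1)$ we have $\zeta=Nu^{y_i(k)}+\sigma r(k)\in\mathbb Z+\frac12$, which proves (5). Finally, equality in (4) at $k=T$ makes $y(T)$ optimal at $z(T+1)$, so it is a fixed point. ∎

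### 2.5 Response of a single agent

An agent has *scale* $L$ if all its weights are at least $L$ and all its levels lie in $[-30L,30L]$. For $N\ge100$ its thresholds automatically increase, because $\theta^{j+1}-\theta^j=Nw_j+\beta_{j+1}-\beta_j\ge40L$.

**Lemma 2.** Let $N\ge100$. An agent of scale $L$ and total weight $W$ responds to a signal $r$ as follows.

(a) If $|r|\le30L$, it advances one position when $\sigma r$ exceeds its pending level, and otherwise stays.

(b) If $r>NW+30L$, it moves to its highest load. If $r<-NW-30L$, it moves to its lowest load.

(c) If it is in position $0$ and $\beta_1<\sigma r<Nw_1-30L$, it moves to position $1$.

*Proof.* In position $j$, put $\zeta=Nu^j+\sigma r$. Whenever the thresholds exist,
$$\zeta-\theta^j=Nw_j+\sigma r-\beta_j,\qquad \zeta-\theta^{j+1}=\sigma r-\beta_{j+1},\qquad \theta^{j+2}-\zeta=Nw_{j+1}+\beta_{j+2}-\sigma r.$$
In case (a), the first and third quantities are positive, so the second decides the move. In case (c), the second and third are positive. In case (b), either $\zeta>\theta^d$ or $\zeta<\theta^1$, according to the sign of $\sigma r$. ∎

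## 3 Iteration complexity analysis

### 3.1 Two values per agent

**Theorem 1.** Let Assumption 1 hold and let $J\le2$. Under the tie convention, Algorithm 1 satisfies $T\le2N$ from every start. For every $N$, some quadratic instance with $J\le2$ has a run without ties with $T\ge N-1$.

*Proof.* We may assume $T\ge3$. Call an agent *active* if $\delta_i$ takes two distinct values on $Y_i$. Label its integer values $0$ and $1$ so that $w_i=\delta_i(1)-\delta_i(0)>0$. For all agents, put
$$\xi_i(k)=z_i(k+1)-\delta_i(y_i(k)),\qquad s(k)=\sum_i\xi_i(k)=-\sum_i\delta_i(y_i(k)).$$
By Lemma 1, $s(j)\le s(k)$ implies $\xi(j)\le\xi(k)$ coordinatewise.

For an active agent, the function
$$\psi_i(\xi)=\varphi_i(\xi-w_i)-\varphi_i(\xi)+\gamma_i(1)-\gamma_i(0)$$
is nonincreasing. Let $U_i=\{\xi:\psi_i(\xi)<0\}$ and $D_i=\{\xi:\psi_i(\xi+w_i)>0\}$. The set $U_i$ is closed upward, $D_i$ is closed downward, and

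$$\xi\in U_i,\ \xi'\in D_i\quad\Longrightarrow\quad \xi-\xi'\ge w_i. \tag{10}$$

The value $y_i(k+1)$ is $1$ if $\xi_i(k)\in U_i$, is $0$ if $\xi_i(k)\in D_i$, and is $y_i(k)$ otherwise.

For $0\le k\le T-2$, let $F_k$ be the set of active agents with $y_i(k+1)\ne y_i(k)$, and let $\Delta_k=|s(k+1)-s(k)|$. By the distinctness noted in Subsection 2.2, these sets are nonempty, and consecutive ones differ.

*Alternation.* Let $k\ge1$. If $i\in F_k$ switches up, then $\xi_i(k)\in U_i$. Also $\xi_i(k-1)\notin U_i$, since $y_i(k)=0$. Hence $s(k)>s(k-1)$. Similarly, a downward switch implies $s(k)<s(k-1)$. All agents of $F_k$ therefore switch in the same direction. Consequently $\Delta_k=\sum_{i\in F_k}w_i$, and the increments of $s$ alternate in sign.

*Growing oscillations.* Let $k_0\le T-2$ be maximal with $\Delta_0<\dots<\Delta_{k_0}$. We claim that, for $1\le k\le k_0$, the set $F_k$ contains an agent that has not switched before. By symmetry, suppose that $F_k$ switches up. The increments alternate and grow, so $s(k-1)\le s(j)$ for every $j<k$. If $i\in F_k$ has switched before, it switched down at some time $j<k$. Then $\xi_i(k-1)\le\xi_i(j)\in D_i$, and (10) gives $w_i\le\xi_i(k)-\xi_i(k-1)$. If this held for all $i\in F_k$, summing and using $\xi(k)\ge\xi(k-1)$ would give $\Delta_k\le\Delta_{k-1}$. This proves the claim, and hence $k_0\le N-1$.

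*Shrinking oscillations.* Suppose that $1\le k\le T-3$ and $\Delta_k\le\Delta_{k-1}$. By symmetry, let $F_{k+1}$ switch up, so that $s(k)<s(k+1)\le s(k-1)$. For $i\in F_{k+1}$ we have $\xi_i(k-1)\ge\xi_i(k+1)\in U_i$. Thus $y_i(k)=1$, whereas $y_i(k+1)=0$, and so $i\in F_k$. It follows that $F_{k+1}\subsetneq F_k$ and $\Delta_{k+1}<\Delta_k$.

If $k_0=T-2$, then $T\le N+1\le2N$. Otherwise $\Delta_{k_0+1}\le\Delta_{k_0}$, and induction gives
$$F_{k_0+1}\supsetneq\dots\supsetneq F_{T-2}\ne\emptyset.$$
The first set has at most $N-1$ elements, since otherwise it would strictly contain $F_{k_0}$ and force $\Delta_{k_0+1}>\Delta_{k_0}$. Therefore $T-2-k_0\le N-1$, which gives $T\le2N$.

For the lower bound, take $b=\frac12$ and one idle agent. For $i=1,\dots,N-1$, take an agent with sign $(-1)^{i-1}$ and the single step $(i-1,2i)$. Start in positions $0$. Induction on (5) shows that at time $k\le N-1$ exactly the agents $1,\dots,k$ have advanced, and $r(k)=(-1)^k(k+\frac12)$. Proposition 1 gives $T\ge N-1$. ∎

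**Remark 1.** The bound $2N$ also holds if tied agents change their values, as in [4], provided that the two functions $\hat p_i(\cdot,y_i)$ of each agent agree in at most one point. One defines $U_i$ and $D_i$ by weak inequalities. Since $\psi_i$ has at most one zero, (10) remains valid, and the proof is unchanged.

### 3.2 A recursive construction

A third position allows an agent to be armed by a large signal and afterwards to wait for a much smaller one. We use this to build modules that call smaller modules as subroutines. Each call resets the smaller module with one pulse, prepares it with an opposite pulse, and waits for its answer.

Fix $N\ge100$, a depth $n\ge1$, and integers $q\in\{1,3\}$ and $m\ge1$. A module has $h=qm$ *calls*, and call $j$ belongs to *group* $t=\lceil j/m\rceil$. Call $j$ at depth $\ell$ carries an integer $c_{\ell j}$. There are two versions.

- In the *counting version*, all $c_{\ell j}$ are zero.
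- In the *game version*, $q=3$ and $m=1$. The integers $c_{\ell1},c_{\ell2}$ are arbitrary, and $c_{\ell3}=0$.

Put
$$c=\max\{1,\max_{\ell,j}|c_{\ell j}|\},\qquad L_0=10(n+1)c,\qquad L_{\ell+1}=100NhL_\ell.$$
When $\ell$ is fixed, write $L'=L_{\ell-1}$, $L=L_\ell$ and $L^+=L_{\ell+1}$.

A set of agents is *highest* or *lowest* when each member has its highest or lowest load, respectively. Its *mirror image* is obtained by reversing all signs. The mirror image responds to $r$ as the original responds to $-r$, and highest and lowest are exchanged.

The module $\mathcal M_\ell$ consists of its *own agents* and, for $\ell\ge1$, an *inner part*, which is the mirror image of $\mathcal M_{\ell-1}$. The module is *ready* when its own positive agents are in position $1$, its own negative agents are in position $0$, and its inner part is highest. Let $B_\ell$ be its total load when ready minus its total load when lowest.

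The module $\mathcal M_0$ has three negative agents, with the step lists
$$[(-13L-1,\,5L)],\qquad[(-13L,\,4L)],\qquad[(-18L,\,L),\ (-18L,\,9L)].$$

For $\ell\ge1$ and a call $j$ in group $t$, put
$$H_j=(11+2t)L,\qquad H_{h+1}=23L,\qquad \rho_j=13L'+B_{\ell-1}+c_{\ell j}.$$
Let $\eta_j=0$ in the counting version, and let $(\eta_1,\eta_2,\eta_3)=(L,5L,4L)$ in the game version. Define the following steps.

| Step | Level | Weight |
|---|---|---|
| guard | $0$ | $10L^+/N$ |
| launch $j$ | $(10+2t)L$ | $(14+4t)L$ |
| arm $j$ | $(2+2t)L$ | $(3+2t)L-\rho_j-\eta_j$ |
| return $j$ | $18L'$ | $\rho_j+H_{j+1}$ |

The own agents of $\mathcal M_\ell$ are as follows.

- For each group $t$, a positive agent $P_t$ has a guard, followed by the launch steps of that group in order.
- For each group $t$, a negative agent $Q_t$ has the pairs (arm $j$, return $j$) of that group in order.
- In the game version only, for $j=1,2$, a negative agent $E_j$ has the steps $((2+2j)L,\,L)$ and $(22L',\,4L)$.

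Every agent has at most $2m+1$ positions.

**Lemma 3.** For $0\le\ell\le n$, the following statements hold.

(a) The own agents of $\mathcal M_\ell$ have scale $L$, and all weights in $\mathcal M_\ell$ sum to at most $L^+/2$.

(b) In one update, a signal $r>11L^+$ makes $\mathcal M_\ell$ highest, and a signal $r<-11L^+$ makes it lowest.

(c) If $\mathcal M_\ell$ is lowest and $L^+\le r\le9.5L^+$, then one update makes it ready.

*Proof.* We use induction on $\ell$. Part (a) is immediate for $\ell=0$. For $\ell\ge1$, we have $0\le B_{\ell-1}\le L/2$, $|c_{\ell j}|\le L'/10$ and $14L'<L/2$. Hence $0<\rho_j<L$, and all own agents have scale $L$.

The weights of $E_1$ and $E_2$ sum to $\sum_j\eta_j$. The own weights other than guards therefore sum to at most $(26+9+24)hL\le60hL$, a bound that also holds for $\ell=0$. Each of the at most three guards weighs $1000hL$. The total is at most $L/2+3060hL\le L^+/2$, which proves (a).

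Since $60NhL+30L<L^+$, an own agent of total weight $W$ satisfies $NW+30L<L^+$ if it is negative, and $NW+30L<11L^+$ if it is positive. Lemma 2(b) and the induction hypothesis give (b).

In (c), the own negative agents move to position $0$ by Lemma 2(b). The own positive agents move to position $1$ by Lemma 2(c), because $0<r<10L^+-30L$. The inner part becomes highest because $r>11L$. ∎

For $a\in\mathbb Z+\frac12$, define a truth value $\operatorname{val}_\ell(a)$ as follows. The value $\operatorname{val}_0(a)$ is true exactly when $a=\frac12$. For $\ell\ge1$, the value is always false in the counting version. In the game version,

$$\operatorname{val}_\ell(a)=\neg\operatorname{val}_{\ell-1}(c_{\ell1}-a)\ \vee\ \neg\operatorname{val}_{\ell-1}(c_{\ell2}-a). \tag{11}$$

**Lemma 4.** Let $a\in\mathbb Z+\frac12$ satisfy $|a|\le(n+1-\ell)c$. Suppose that $\mathcal M_\ell$ is ready at time $0$, that $r(0)=13L+a$, and that all agents outside it are held fixed. Then there is a first time $\tau$ with $|r(\tau)|\ge18L$, and
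$$r(\tau)\in\begin{cases}(18L,22L),&\text{if }\operatorname{val}_\ell(a)\text{ is true},\\(22L,24L),&\text{if }\operatorname{val}_\ell(a)\text{ is false}.\end{cases}$$
In the counting version, $\tau\ge h^\ell$.

*Proof.* Note that $|a|\le L_0/10$. All signals below have absolute value less than $30L$, so the own agents obey Lemma 2(a).

Let $\ell=0$. At time $0$, the first agent advances exactly when $a<1$, the second exactly when $a<0$, and the third always. If $a<0$, then $r(1)=23L+a$. If $a=\frac12$, then $r(1)=19L+a$. If $a>1$, then $r(1)=14L+a$; only the third agent advances next, and $r(2)=23L+a$. This proves the base case.

Let $\ell\ge1$. Denote by $e$ the value that the signal would have if the inner part were highest. Only the own agents change $e$, and Lemma 3(a) gives

$$e\le r\le e+L/2. \tag{12}$$

When the inner part is ready, $r=e+B_{\ell-1}$.

We say that *call $j$ begins* when the following conditions hold:

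- $e=a+H_j$.
- The agents $P_1,\dots,P_q,Q_1,\dots,Q_q$ have taken exactly the guards and the steps of the calls before $j$.
- In the game version, $(E_1,E_2)$ is in positions $(0,0)$, $(1,0)$ or $(2,1)$, for $j=1,2,3$ respectively.

No condition is imposed on the inner part. Call $1$ begins at time $0$. We follow a call $j$ in group $t$ through four stages.

*Reset.* By (12), $(10+2t)L<r<(12+2t)L\le18L$. Hence $P_t$ takes launch $j$. The positive own agents of earlier groups have no pending step, and those of later groups have pending levels at least $(12+2t)L$. The negative own agents read a negative number and stay. Since $r>11L$, the inner part becomes highest by Lemma 3(b). After this update,
$$r=e=a-(3+2t)L.$$

*Preparation.* Now $(2+2t)L<-r<(4+2t)L$. Hence $Q_t$ takes arm $j$. The agents $Q_{t'}$ have no pending step for $t'<t$, and have pending levels at least $(4+2t)L$ for $t'>t$. The positive own agents stay. In the game version, $E_j$ takes its first step if $j\le2$, and $E_{j-1}$ takes its second step if $j\ge2$. These are the only moves of $E_1,E_2$, and their total weight is $\eta_j$. Thus $e$ becomes $a-\rho_j$ in both versions.

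Since $L\le-r\le9.5L$, the mirror image of Lemma 3(c) shows that the same update makes the inner part ready. The new signal satisfies
$$-r=\rho_j-B_{\ell-1}-a=13L'+a',\qquad a'=c_{\ell j}-a.$$
Here $a'\in\mathbb Z+\frac12$ and $|a'|\le(n+2-\ell)c$.

*Inner run.* The pending level of $Q_t$ is now $18L'$, and that of $E_j$, if this agent exists, is $22L'$. All other pending own levels are at least $4L$. No own agent therefore moves while $|r|<18L'$, and the induction hypothesis applies to the inner part. At the first time with $|r|\ge18L'$, the number $-r$ lies in $(18L',22L')$ if $\operatorname{val}_{\ell-1}(a')$ is true, and in $(22L',24L')$ if it is false.

*Return.* At that time $Q_t$ takes return $j$. The agent $E_j$, if it exists, takes its second step exactly when $\operatorname{val}_{\ell-1}(a')$ is false. No other own agent moves. The inner part may move, but (12) bounds its effect. There are three cases.

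1. If $E_j$ moves, then $e=a+H_{j+1}+4L$, which is $a+19L$ or $a+21L$. Thus $r\in(18L,22L)$.
2. Otherwise, if $j<h$, then $e=a+H_{j+1}$ and call $j+1$ begins.
3. If $j=h$, then $e=a+23L$, and $r\in(22L,24L)$.

All signals before the outcome in case 1 or case 3 have absolute value less than $18L$. By the definition of $\operatorname{val}_\ell$, case 1 occurs for some call exactly when $\operatorname{val}_\ell(a)$ is true. In the counting version all $h$ calls are executed, so $\tau\ge h\cdot h^{\ell-1}$. ∎

### 3.3 Three or more values per agent

We now add two agents that start the module and record its answer.

**Proposition 2.** Let $0<\varepsilon<1$ be rational, and let $N\ge\max\{100,|\mathcal M_n|+3\}$. There are a quadratic instance with $N$ agents and at most $2m+1$ values per agent, and a start $z(0)$, for which Algorithm 1 meets no tie and the following statements hold.

(a) If $\operatorname{val}_n(\frac12)$ is false, then $p(z(T))=p^*$.

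(b) We have $p(z(0))>p^*$. The inequality

$$p(z(0))-p(z(k))\le\varepsilon\,\big(p(z(0))-p^*\big) \tag{13}$$

holds for all $k\le T$ if $\operatorname{val}_n(\frac12)$ is true. In the counting version, $T>h^n$ and (13) holds for all $k\le h^n$.

(c) All coefficients and the entries of $z(0)$ have $O(N\log(Nm)+\log c+\log(1/\varepsilon))$ bits. They and a global optimum can be computed in time polynomial in $N$, $m$ and the lengths of $c$ and $\varepsilon$.

*Proof.* Let $L=L_n$ and $L^+=L_{n+1}$. Add to $\mathcal M_n$ two positive agents
$$A_1:\ [(0,\,4L^+-B_n-13L),\ (18L,\,20L^+)],\qquad A_2:\ [(0,\,L^+),\ (22L,\,\Omega)],$$
where $\Omega\ge L^+$ is chosen below. Both have scale $L^+$. Fill the system with idle agents. Start with all agents lowest, choose $b$ so that $r(0)=5L^++\frac12$, and apply Proposition 1.

Call a configuration *ordinary* if $A_2$ is in position $0$ or $1$. Choose an integer $K\ge30L^+$ that bounds the following quantities:

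- $|p(z(0))|$;
- $|r(y)|$ and $|V(y)|$ for all ordinary $y$;
- $NW+30L^+$, where $W$ is the total weight of any agent other than $A_2$.

By (8), (9) and $\sum_i z_i(0)=0$, these quantities do not depend on $\Omega$ or $C$. By (6) and Lemma 3(a), we can take $K$ to be a fixed polynomial in $N$ and $L^+$. Put $\Omega=\lceil10K/\varepsilon\rceil$.

*The optimum.* Let $y$ have $A_2$ in position $1$, and obtain $\tilde y$ by moving $A_2$ to position $2$. By (6) and (8),
$$V(\tilde y)=V(y)+2N\Omega\,(22L-r(y))-N(N-1)\Omega^2.$$
The signal $r(y)$ is largest when all agents other than $A_2$ are lowest. Every other choice lowers it by at least $1$. As $2N\Omega>2K$, the configuration $y^*$ with $A_2$ in position $2$ and all other agents lowest is the best non-ordinary configuration. Moreover,
$$V(y^*)\le K+4NK\Omega-N(N-1)\Omega^2\le-\Omega^2<-K.$$
Thus $p^*=V(y^*)<p(z(0))$. Together with $L^+=10(n+1)c(100Nh)^{n+1}$, this proves (c). Whenever $y(k)$ is ordinary, (4) gives
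$$p(z(0))-p(z(k))\le2K\le\varepsilon(\Omega^2-K)\le\varepsilon\,\big(p(z(0))-p^*\big),$$
so (13) holds.

*The run.* At time $0$, both $A_1$ and $A_2$ take their first steps, and $\mathcal M_n$ becomes ready by Lemma 3(c). Hence $r(1)=13L+\frac12$. The two added agents stay while $|r|<18L$, so Lemma 4 applies with $a=\frac12$. At time $\tau+1$, the agent $A_1$ takes its second step, and $A_2$ does so exactly when $\operatorname{val}_n(\frac12)$ is false.

Suppose that the value is true. With $A_1,A_2$ in positions $2,1$, the signal lies in $(-21L^+,-19L^+)$ for every configuration of $\mathcal M_n$. By Lemma 2(a), neither agent moves again. Every configuration of the run is therefore ordinary.

Suppose that the value is false. With $A_2$ in position $2$, we have $-\Omega-K\le r\le K-\Omega<-K$. All other agents become lowest by Lemma 2(b). The agent $A_2$ stays, because $N\Omega+r>22L$. The run thus ends at the fixed point $y^*$, and equality in (4) proves (a).

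In the counting version, the value is false and the configurations are ordinary up to time $\tau+1>h^n$. This completes (b). ∎

**Theorem 2.** Let $N\ge100$, $J\ge3$ and $0<\varepsilon<1$. Put $m=\lfloor(J-1)/2\rfloor$ and
$$\Lambda=\max\big\{(3m)^{\lfloor N/6\rfloor-1},\ m^{\lfloor N/2\rfloor-3}\big\}.$$
There are a quadratic instance with $N$ agents and at most $J$ values per agent, and a start $z(0)$, such that Algorithm 1 meets no tie and $T>\Lambda$. All numbers in the input have $O(N\log(NJ)+\log(1/\varepsilon))$ bits. The first $\Lambda$ iterations close at most a fraction $\varepsilon$ of the initial optimality gap, although the run ends at a global optimum.

*Proof.* Decreasing $\varepsilon$ by at most a factor of two, we may assume that it is rational. In the counting version, $|\mathcal M_n|=3+2qn$. Apply Proposition 2 with $n=\lfloor(N-6)/(2q)\rfloor$, choosing $q\in\{1,3\}$ to maximize $(qm)^n$. ∎

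For $J=3$, this gives $T>3^{\lfloor N/6\rfloor-1}$. In general $3m\ge J-1$ and $T\le J^N$, so the worst case is $J^{\Theta(N)}$, uniformly for $J\ge3$.

For the last theorem, recall that a *subset-sum game* consists of a target $G$ and a list
$$\forall\{a_1,b_1\}\ \exists\{a_2,b_2\}\ \cdots\ \forall\{a_{2\nu-1},b_{2\nu-1}\}\ \exists\{a_{2\nu},b_{2\nu}\}$$
of pairs of natural numbers, all written in binary. The two players alternately choose one number from each pair. The existential player wins if the chosen numbers sum to $G$. Deciding whether that player has a winning strategy is PSPACE-complete, by [13, Lemma 2], which builds on [14].

**Theorem 3.** Given a quadratic instance with at most three values per agent and a rational start $z(0)$, it is PSPACE-complete to decide whether Algorithm 1 ends with $p(z(T))=p^*$. Hardness persists when no tie occurs, a global optimum is supplied with the input, and the run is promised either to reach the optimum or to close at most a fraction $2^{-N}$ of the initial gap.

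*Proof.* Each iteration requires only convex quadratic and linear programs of polynomial size. Since $z(k+1)$ is determined by $y(k)$, the lengths of the iterates remain polynomial. The run can therefore be simulated in polynomial space. The value $p^*$ can be found in polynomial space by enumerating the configurations.

For hardness, take a subset-sum game. Prepend the move $\exists\{0,0\}$ and append the move $\forall\{-G,-G\}$, so that the target becomes $0$. Number the $n=2\nu+2$ moves from $n$ down to $1$, and denote the pair of move $\ell$ by $\{s_{\ell1},s_{\ell2}\}$. The moves with even $\ell$ are existential.

Use the game version with $c_{\ell j}=(-1)^{\ell-1}s_{\ell j}$ for $j=1,2$. Starting from the argument $\frac12$, the choices $j_n,\dots,j_1$ in (11) lead to the argument
$$\sum_{\ell=1}^n(-1)^{\ell-1}c_{\ell j_\ell}+\frac{(-1)^n}{2}=\sum_{\ell=1}^n s_{\ell j_\ell}+\frac12$$
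at depth $0$. Since $n$ is even, unfolding (11) gives
$$\operatorname{val}_n(\tfrac12)\iff\exists j_n\,\forall j_{n-1}\cdots\exists j_2\,\forall j_1:\ \sum_{\ell}s_{\ell j_\ell}=0.$$

Here $|\mathcal M_n|=3+8n$. Apply Proposition 2 with $N=\max\{100,8n+6\}$ and $\varepsilon=2^{-N}$. This is a polynomial-time construction with all the stated properties. The method reaches $p^*$ exactly when the existential player has no winning strategy. As PSPACE is closed under complement, the proof is complete. ∎

For comparison, deciding whether $p^*$ is at most a given number is in NP for quadratic instances: one guesses $y$ and solves a convex quadratic program.

**Remark 2.** Slow runs need not come from exceptional starts. Let $J=3$ and $N\ge100$, and use the counting version with $q=3$ and $n=\lfloor N/12\rfloor-1$. Replace $\lfloor N/2\rfloor$ idle agents by positive agents with one step $(\beta,w)$. Choose $w$ so large that, whenever one of them is in position $1$, Lemma 2(b) makes every original agent lowest. Then choose $\beta>Nw+\max_y|r(y)|$, so that the new agents always move to position $0$. Unless all new agents start in position $0$, the configuration $y(1)$ is the start used in Proposition 2. Hence $T>3^{\lfloor N/12\rfloor-1}$ for all but a fraction $2^{-\lfloor N/2\rfloor}$ of the initial configurations.

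**Remark 3.** Ref. [4] also proposes a distributed method. Written as a descent step, its update is
$$z_i\leftarrow z_i-\alpha(k)\sum_{j\in\mathcal N_i}(\hat p_i'-\hat p_j'),$$
where $\mathcal N_i$ is the set of neighbors of agent $i$. On the complete graph with $\alpha(k)=1/(2N)$, Eq. (9) turns this into $z_i\leftarrow\delta_i(y_i)+r(y)$. The distributed method therefore follows the runs of Theorems 2 and 3 for as long as that step size is used. We make no claim for other step sizes.

## 4 Example

We trace the game module $\mathcal M_1$ for $N=100$, $n=1$, $c_{11}=1$, $c_{12}=2$ and $a=\frac12$. Here $L'=40$, $L=1\,200\,000$, $B_0=760$, $\rho_1=1281$ and $\rho_2=1282$. The entries of Table 1 follow directly from Lemmas 2 and 3.

**Table 1** One run of $\mathcal M_1$

| $k$ | $r(k)$ | Response |
|---|---|---|
| 0 | $13L+0.5$ | $P_1$ launches call 1 |
| 1 | $-5L+0.5$ | $Q_1$ and $E_1$ advance; the inner part becomes ready |
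| 2 | $-520.5$ | The inner argument is $\frac12$; the first and third inner agents advance |
| 3 | $-760.5$ | The inner value is true; $Q_1$ returns |
| 4 | $15L+520.5$ | $P_2$ launches call 2; the inner part is reset |
| 5 | $-7L+0.5$ | $Q_2$, $E_1$ and $E_2$ advance; the inner part becomes ready |
| 6 | $-521.5$ | The inner argument is $\frac32$; the third inner agent advances |
| 7 | $-561.5$ | The third inner agent advances again |
| 8 | $-921.5$ | The inner value is false; $Q_2$ returns and $E_2$ advances |
| 9 | $21L+360.5$ | The signal is in $(18L,22L)$, so the module reports true |

The same three inner agents evaluate two different arguments, and the result agrees with (11). The agent $Q_2$ shows the role of the third value. It ignores the inner answer at time 3, is armed at time 5, and responds to the inner answer at time 8.

## 5 Conclusion

This paper quantifies the finite convergence theorem of [4] for separated convex data and one coupling constraint. With two values per agent and the stated tie convention, the worst-case number of iterations lies between $N-1$ and $2N$. With $J\ge3$ values it is $J^{\Theta(N)}$, and predicting the outcome is PSPACE-complete already for quadratic instances with three values. The exact constants remain open. In particular, for large $J$ our bounds leave the exponent of $J$ between $\lfloor N/2\rfloor-3$ and $N$.
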